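# Violation Thresholds for Probabilistic Fair Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In metric membership fair clustering, each point has a value in $[0,R]$ and the average value of every cluster must lie in an interval $[l,u]$. Two color probabilistic fair clustering is the case $R=1$. The known constant-factor algorithm may miss the bounds on a cluster's total value by $2R$, and no rounding of its linear program can guarantee less than $R/2$. We ask how much violation an *arbitrary* polynomial-time algorithm needs.

For $k$-center with integer values and fixed integers $R,l,u$, we answer this exactly. There is an explicit threshold $\theta\le R/6$ such that violation $\theta$ admits a constant-factor approximation, while any smaller violation rules out even an $n^{1-\eta}$-approximation unless P = NP. For arbitrary values and bounds, we achieve violation $(1/3+\delta)R$ with a ratio depending only on $\delta$. For $k$-means, in contrast, every fixed violation below $R/2$ makes the problem hard to approximate within a polynomial factor.

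## 1 Introduction

When a decision is applied to a whole cluster of people, the composition of that cluster matters. Fair clustering therefore bounds the share of each group in each cluster [7]. Often, however, the sensitive attribute is a number, such as an age or an estimated probability of belonging to a group. Esmaeili, Brubach, Tsepenekas and Dickerson [10] model this by giving each point a value between $0$ and $R$ and constraining each cluster's average.

Their algorithm rounds a linear program (LP) and has additive violation $2R$. They also give a five-point example on which every rounding has violation $R/2$. That example limits one method. It does not limit other algorithms, since the optimum they compete with has no violation at all. This leads to our question: *what is the least violation at which the cost can still be approximated efficiently?*

The answer depends on the objective, and for $k$-center it is arithmetic. For integers $0\le l\le u\le R$, put

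$$
M=\max\{\min(l,R-l),\ \min(u,R-u)\},\qquad
\theta=\begin{cases}\lfloor M/3\rfloor & \text{if } l<u,\\ 0&\text{if } l=u.\end{cases} \tag{1}
$$

We show that $\theta$ is the exact threshold. For example, suppose that probabilities are given in whole percentages and each cluster must be between 40% and 60% red in expectation. Then a violation of $0.13$ of an individual permits a constant-factor approximation, and any smaller violation makes the problem essentially inapproximable. If the requirement is exactly 50%, no violation is needed.

The factor $1/3$ has a simple source. A region whose values are $l\pm a$ can pass surplus to its neighbors only in multiples of $a$. Where two regions meet, a deficit can be broken into harmless pieces if the gcd of their moduli is at most the allowed violation. Hardness therefore needs two moduli that have a large gcd $g$, with neither dividing the other. The smallest such pair is $2g,3g$.

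**Outline & Contributions.** After related work (§2) and definitions (§3), we describe a decomposition shared by our algorithms (§4.1) and prove the following.

- For $k$-center with fixed integers $R,l,u$, violation $\theta$ is achievable with a ratio depending only on $R$. Below $\theta$, ratio $n^{1-\eta}$ is NP-hard (§4.2).
- For $k$-center with arbitrary values and bounds, violation $(1/3+\delta)R$ is achievable with ratio $2^{O(1/\delta)}$ (§4.3). To our knowledge, this is the first constant-factor algorithm with violation below $R/2$.
- For $k$-means, every fixed violation below $R/2$ leads to polynomial inapproximability, already with probabilities in $\{0,\frac12,1\}$ (§4.4).

The last two results separate $k$-center from $k$-means, although LP rounding gives them the same violation.

## 2 Related Work

Fair clustering with known colors was introduced by Chierichetti et al. [7]. Bera et al. [4] and Bercea et al. [5] handle general proportion bounds with a constant additive violation, by fixing color-blind centers and rounding an assignment LP. The closest work to ours is [10], which defines the models we study and uses a sorted rounding in the style of Shmoys and Tardos [19]. Duppala et al. [9] treat uncertain membership through uncertainty sets instead.

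Violation can be avoided in several settings with known colors. For $k$-center, these include exact preservation of proportions [5] (see [1] for a version with outliers) and pairwise fairness with an integer ratio [2]. For pairwise fair $k$-median, Vakilian [20] gives ratio $O(\log k)$, while overlapping groups lead to $n^{1-\eta}$ hardness [3].

Dai, Makarychev and Vakilian [8, Remark 1.4] give an $O(\log k)$-approximation for $k$-median under any efficiently testable constraint on the counts of constantly many groups. Treating each value as a group, this solves metric membership $k$-median without violation in time $n^{O(R)}$. Our lower bounds show that nothing comparable exists for $k$-center or $k$-means.

Several of our tools are borrowed. Passing leftover points between nearby centers appears in [2, 5, 13]. Our LP cuts are of Chvátal–Gomory type [6], and our parity repair combines standard $T$-join and Euler orientation arguments. The $k$-center reduction forces degrees into $\{0,3\}$, as in the hardness of general factors [14]. The $k$-means reduction simulates graph pebbling, whose hardness is due to Watson [21] and to Milans and Clark [15].

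## 3 Preliminaries and Problem Definition

Let $\mathcal C$ be a set of $n$ points in a metric space with distance $d$. Several points may share a location. A solution is a set $S\subseteq\mathcal C$ of at most $k$ centers with a map $\phi:\mathcal C\to S$, and its clusters are the sets $\phi^{-1}(i)$. The $k$-center cost is $\max_j d(j,\phi(j))$. We take the $k$-means cost to be $\sum_j d(j,\phi(j))^2$, whereas [10] uses its square root.

### 3.1 Metric Membership and Probabilistic Fair Clustering

Each point $j$ has a value $r_j\in[0,R]$. A set $C$ is *$\gamma$-fair* if

$$
l|C|-\gamma\le\sum_{j\in C}r_j\le u|C|+\gamma ,
$$

and *fair* if it is $0$-fair. A union of disjoint fair sets is fair. Two color probabilistic fair clustering is the case $R=1$: the value $r_j$ is the probability of the first color, and bounds on the second color translate into bounds on the first.

Let OPT be the least cost of a solution whose clusters are all fair; we assume that one exists. An *$(\alpha,\gamma)$-approximation* is a polynomial-time algorithm that returns $\gamma$-fair clusters at cost at most $\alpha\cdot\mathrm{OPT}$.

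The constraint has two *sides* $s\in\{1,2\}$, with *weights* $w^1_j=r_j-l$ and $w^2_j=u-r_j$. We write $w^s(C)$ for the total weight of a set $C$, and $w^s(t)$ for the weight of a point of value $t$. A set is $\gamma$-fair exactly when both of its weights are at least $-\gamma$. Since $w^1(C)+w^2(C)=(u-l)|C|\ge0$,

$$
-\gamma\le w^s(C)<0\ \text{ for one side } s\quad\Longrightarrow\quad C\text{ is }\gamma\text{-fair}. \tag{2}
$$

### 3.2 Rounding Facts

We use two standard consequences of total unimodularity [17]. Both roundings take polynomial time.

**Fact 3.1.** For any $g>0$, the entries of a real circulation can be rounded up or down to multiples of $g$ so that it remains a circulation.

**Fact 3.2.** Given a real vector and two laminar families of sets of coordinates, the coordinates can be rounded up or down to integers so that the sum over each set is also rounded up or down.

## 4 Approximation Algorithms and Theoretical Guarantees

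### 4.1 A Common First Stage for $k$-Center

#### 4.1.1 Step 1, Color-Blind Centers

As in [4, 10], we obtain centers $S$ from the $2$-approximation of Gonzalez [12]. Sending each optimal cluster to the member of $S$ nearest its center gives a fair solution on $S$ of some radius $\rho\le3\,\mathrm{OPT}$. We try every pairwise distance as $\rho$ and keep the best valid output, so we may assume that $\rho$ is known.

#### 4.1.2 Step 2, Merging Centers into Cells

A *cell* is a subset $X\subseteq S$. A point is *adjacent* to $X$ if it is within distance $\rho$ of a center in $X$. The adjacent points that are also adjacent to $S\setminus X$ form the *boundary* $\partial X$. The other adjacent points form the *interior* $I(X)$.

The next lemma ensures that whatever is noticeable on the boundary of a cell is abundant in its interior. A function $\mu$ is *superadditive* if $\mu(A\cup A')\ge\mu(A)+\mu(A')$ for disjoint $A,A'$.

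**Lemma 4.1.** *Let $\mu_1,\dots,\mu_m$ be nonnegative, superadditive, efficiently computable functions on subsets of $\mathcal C$, and let $K$ be a positive integer. In polynomial time, $S$ can be partitioned into cells of diameter at most $D=2^{O(mK)}\rho$ such that every cell $X$ with $\partial X\neq\emptyset$ satisfies $|X|\ge K$ and, for every $i$,*

$$
\mu_i(\partial X)<1\quad\text{or}\quad\mu_i(I(X))\ge K .
$$

*Proof.* Call a cell *bad* if it has nonempty boundary and violates one of these conditions. This depends only on the cell itself. The potential

$$
\Phi(X)=\min(K,|X|)+\sum_i\min\big(K,\lfloor\mu_i(I(X))\rfloor\big)
$$

is monotone under inclusion, and it is less than $(m+1)K$ for bad cells.

Two cells are *neighbors* if some point is adjacent to both. Suppose $X$ is bad and $X'$ contains $X$ and all its neighbors. Then $|X'|>|X|$ and $I(X')\supseteq I(X)\cup\partial X$, so superadditivity gives $\Phi(X')\ge\Phi(X)+1$.

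Start with singletons. In each round, choose a maximal family of bad cells that are pairwise at least three hops apart in the neighbor graph. Merge every cell within two hops of a chosen cell into a nearest chosen cell. Every bad cell takes part in a merge, and every chosen cell absorbs all its neighbors.

By induction, after $p$ rounds every bad cell has potential at least $p$. Hence there are at most $(m+1)K$ rounds. Each round changes the diameter bound from $D$ to $5D+8\rho$. ∎

If $\partial X=\emptyset$, then $I(X)$ is a union of fair clusters. We output it as one cluster and discard $X$. From now on, all cells have nonempty boundary.

An *assignment* $x$ consists of numbers $x_{Xj}\ge0$, for $j$ adjacent to $X$, with $\sum_Xx_{Xj}=1$ for every $j$. Its *loads* are

$$
W_s(X,x)=\sum_jw^s_j\,x_{Xj}.
$$

The fair solution of radius $\rho$ yields an integral assignment $x^*$ whose loads are all nonnegative.

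### 4.2 The Threshold for $k$-Center with Integer Values and Bounds

Throughout this subsection, $0\le l\le u\le R$ are fixed integers, the values lie in $\{0,\dots,R\}$, and $M,\theta$ are given by (1).

**Theorem 4.1.** *Metric membership $k$-center has a $(c(R),\theta)$-approximation, where $c(R)$ depends only on $R$. For $l<u$, one can take $c(R)=2^{\mathrm{poly}(R)}$.*

We apply Lemma 4.1 to the $R+1$ functions that count the points of each value, with $K$ specified below. Thus *every value that occurs in $\partial X$ occurs at least $K$ times in $I(X)$*. The following lemma lets a cell use this supply to transfer exact amounts.

**Lemma 4.2.** *Let $V$ be a set of integers in $[-R,R]$ containing a positive and a negative number. Every multiple of $\gcd(V)$ in $[-2R,2R]$ is a sum of at most $4R$ members of $V$, with repetition. Such a sum can be found efficiently.*

*Proof.* See Appendix A.1. ∎

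#### 4.2.1 Step 3, A Transfer Graph of Bounded Degree

For each value $t$, join two cells if a point of value $t$ is adjacent to both. List the cells of each nontrivial component so that consecutive cells are at most three hops apart. This is possible because the cube of a connected graph has an efficiently computable Hamiltonian path [18]. Connect consecutive cells by an edge labeled $t$, and call the result a *$t$-path*.

Let $H$ be the multigraph formed by all these paths. It has no isolated cells, and its maximum degree is at most $\Delta=2(R+1)$. The ends of an edge are at distance $O(D+\rho)$, and its label occurs at least $K$ times in the interior of each end.

For a flow $f$ on $H$, write $f(X)$ for the net inflow at $X$. Take two assignments $y,x$ and an edge $e$ of a $t$-path. Let $z_e(y,x)$ be the amount of value-$t$ points that $y$ gives to the cells preceding $e$, minus the same amount for $x$.

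The amount of value-$t$ points given to a whole $t$-path does not depend on the assignment. Neither does the amount given to a cell on no $t$-path. Therefore the flow $f^s_e=w^s(t)\,z_e(y,x)$, directed along the paths, satisfies

$$
W_s(X,x)=W_s(X,y)+f^s(X)\qquad\text{for all }X. \tag{3}
$$

**Lemma 4.3.** *Given an assignment $x$, we can find an integral assignment $y$ with $|z_e(y,x)|<1$ for all $e$.*

*Proof.* Apply Fact 3.2. The first family groups the coordinates $(X,j)$ by the point $j$. The second contains, for each prefix of each $t$-path, the set of pairs $(X,j)$ with $X$ in the prefix and $r_j=t$. ∎

The case $l=u$ now has a short proof, given in Appendix A.2. Assume from here on that $l<u$, and set

$$
E_0=R\Delta(1+4R),\qquad E=(\Delta+1)E_0,\qquad K'=4RE,\qquad K=R(R+1)K'+2E .
$$

#### 4.2.2 Step 4, A Strengthened Assignment LP

A value is *stocked* in $X$ if it occurs at least $K'$ times in $I(X)$. All boundary values are stocked. Let $g_s(X)$ be the gcd of the $s$-weights of the stocked values, and define the *reduced load*

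$$
\lambda_s(X,x)=W_s(X,x)-\big(w^s(I(X))\bmod g_s(X)\big).
$$

If $g_s(X)=0$, nothing is subtracted. Otherwise, for integral $x$, the reduced load is the load rounded down to a multiple of $g_s(X)$.

An edge of $H$ is *$s$-active* if its label has nonzero $s$-weight. For $g\ge1$, an *$(s,g)$-block* is a connected component of the cells with $g_s(X)=g$ under the $s$-active edges between them. A block $B$ is *closed* if the label of every edge leaving it has $s$-weight divisible by $2g$.

Suppose a point of value $t$ is adjacent to cells both inside and outside a closed block $B$. Then its $t$-path has an edge leaving $B$, so $2g$ divides $w^s(t)$. Hence $\sum_{X\in B}\lambda_s(X,x)$ has the same residue $\pi(B)\in\{0,g\}$ modulo $2g$ for all integral assignments $x$.

It follows that $x^*$ satisfies

$$
\begin{aligned}
\lambda_s(X,x)&\ge0&&\text{for every side $s$ and cell $X$},\\
\sum_{X\in B}\lambda_s(X,x)&\ge\pi(B)&&\text{for every closed $(s,g)$-block $B$}.
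\end{aligned} \tag{4}
$$

Let $x$ be any fractional assignment satisfying (4), and let $y$ be its rounding from Lemma 4.3. The flows in (3) then satisfy $|f^s_e|\le R$.

Call $X$ *$s$-tight* if $W_s(X,x)<E$. No cell is tight on both sides, because its two loads sum to at least $(u-l)|I(X)|\ge K\ge2E$.

**Lemma 4.4.** *An $s$-tight cell $X$ with an $s$-active edge stocks a value of positive $s$-weight and a value of negative $s$-weight. Consequently, $1\le g_s(X)\le M$.*

*Proof.* Unstocked values occur only in the interior. They contribute at most $R(R+1)K'=K-2E$ to the load in absolute value. The label of the active edge contributes at least $K$ in absolute value. If no stocked weight had the opposite sign, we would have $|W_s(X,x)|\ge2E$, whereas $0\le W_s(X,x)<E$.

So $g_s(X)$ divides both a positive and a negative weight. It is therefore at most $\min(l,R-l)$ if $s=1$, and at most $\min(u,R-u)$ if $s=2$. ∎

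Call an edge $XY$ *lenient* if, for each side $s$, at least one of the following holds:

- one of $X,Y$ is not $s$-tight;
- the edge is $s$-active and $\gcd(g_s(X),g_s(Y))\le\theta$.

A cell is *soft* if it has a lenient edge, and *hard* otherwise. We will make the hard cells exactly fair and spend the violation on the soft cells.

#### 4.2.3 Step 5, Repairing the Hard Cells

Let $X$ be hard. By definition, $X$ and all its neighbors in $H$ are tight on one common side $s$. Moreover, every $s$-active edge $XY$ has

$$
h=\gcd(g_s(X),g_s(Y))\ge\theta+1>M/3 .
$$

By Lemma 4.4, both $g_s(X)$ and $g_s(Y)$ then lie in $\{h,2h\}$. This is where the value of $\theta$ is used.

Let $Q$ be a component of the hard $s$-tight cells under $s$-active edges. Let $F$ be the set of $s$-active edges with an end in $Q$. If $F$ is empty, then $Q$ is a single cell whose $s$-load under $y$ is already nonnegative by (3).

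Otherwise, let $g=\min_{X\in Q}g_s(X)$. Every $g_s(X)$ in $Q$ is $g$ times a power of two, and $M/3<g\le g_s(X)\le M$. So each cell of $Q$ is either *fine*, with $g_s(X)=g$, or *coarse*, with $g_s(X)=2g$. Any end of an edge of $F$ outside $Q$ is soft.

**Lemma 4.5.** *We can find a flow $f'$ on $F$ such that $|f'_e|\le2R$, the amount $f'_e$ is a multiple of $g_s(X)$ for each end $X\in Q$ of $e$, and $\lambda_s(X,y)+f'(X)\ge0$ for all $X\in Q$.*

*Proof.* Identify all soft ends into one vertex $o$. The *surplus* of $X\in Q$ under a flow $f$ is $\lambda_s(X,y)+f(X)$. Under $f^s$, it equals $\lambda_s(X,x)$.

Call a component $B$ of the fine cells *grounded* if it has an edge to $o$. If $B$ is ungrounded, then every $s$-active edge leaving it ends in a coarse cell, which stocks its label. So $B$ is a closed $(s,g)$-block, and its total surplus is at least $\pi(B)$ by (4).

*Rounding to multiples of $g$.* We extend $f^s$ to a circulation. Send $\lambda_s(X,y)$ from $o$ to each $X\in Q$, and return the surplus of $X$ to $o$. For each ungrounded $B$, collect the returning amounts at a new vertex and send them to $o$ on a single arc.

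Apply Fact 3.1. The numbers $\lambda_s(X,y)$ and $\pi(B)$ are multiples of $g$. We therefore obtain a flow $\hat f$ on $F$ in multiples of $g$, with $|\hat f_e-f^s_e|<g$. Under $\hat f$, every surplus is a nonnegative multiple of $g$, and every ungrounded $B$ has total surplus at least $\pi(B)$.

*Correcting parities.* Let $J$ be the set of edges at coarse cells on which $\hat f_e/g$ is odd. We make two observations.

- A coarse cell $X$ has $2g\mid\lambda_s(X,y)$. If its degree in $J$ is odd, then its surplus is an odd multiple of $g$, and so is at least $g$.
- If an odd number of edges of $J$ leave an ungrounded $B$, then its total surplus exceeds $\pi(B)$ by an odd multiple of $g$. So some cell of $B$ has surplus at least $g$.

Take a spanning tree of each fine component $B$. If $B$ is grounded, extend the tree by an edge to $o$ and root it at $o$. Otherwise, root it at a cell of largest surplus. Working up from the leaves, add tree edges to $J$ so that every non-root cell of $B$ has even degree in $J$.

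The added edges do not touch coarse cells. The root of an ungrounded $B$ has odd degree only if an odd number of edges of $J$ leave $B$. Thus every cell of $Q$ with odd degree in $J$ has surplus at least $g$.

Orient $J$ so that in-degree and out-degree differ by at most one at every vertex, and push $g$ additional units along each oriented edge. In the resulting flow $f'$, every edge at a coarse cell carries a multiple of $2g$. Only cells of odd degree change their surplus, and they change it by $g$. Finally, $|f'_e|\le R+2g\le2R$, since $g\le M\le R/2$. ∎

We now realize $f'$ by moving points. For each $e\in F$, choose an end $X\in Q$. By Lemmas 4.2 and 4.4, $X$ can give the other end at most $4R$ interior points whose total $s$-weight equals the flow out of $X$ on $e$. This works for flows of either sign, and the stock suffices because $K'\ge4R\Delta$.

Do this for every $Q$. Each edge of $H$ is used at most once, and a hard cell takes part only in the transfers of its own component. Every load now differs from its value under $x$ by at most $R\Delta+4R^2\Delta=E_0$.

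A hard cell has nonnegative load on its tight side by Lemma 4.5, and load at least $E-E_0\ge0$ on the other side. We output its points as one fair cluster.

#### 4.2.4 Step 6, Splitting the Soft Cells

A minimal set of lenient edges covering the soft cells partitions them into stars, each with between $2$ and $\Delta+1$ cells. Let $C$ be the set of points now held by one star. For each side $s$,

$$
w^s(C)\ \ge\sum_{X\text{ in the star}}W_s(X,x)-E\ \ge\ -E .
$$

If $C$ is $\theta$-fair, we output it. Otherwise $w^s(C)<-\theta$ for some $s$, and the first inequality shows that every cell of the star is $s$-tight. So any lenient edge $XY$ of the star is $s$-active, and $h=\gcd(g_s(X),g_s(Y))$ lies in $[1,\theta]$.

The values stocked in $X$ or $Y$ have weights of both signs, with gcd $h$. Soft cells gave no points away, so $C$ contains at least $K'=4RE$ points of each such value. By Lemma 4.2, we can remove a set of at most $4R$ points of weight $-h$, and we can do so up to $E$ times.

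We stop as soon as the remainder has weight at least $-\theta$. This takes at most $E$ removals, and the remainder's weight is then still negative because $h\le\theta$. By (2), all the parts are $\theta$-fair. There are at most $E+1\le|X|$ parts, so each can have its own center in $X$.

Every point ends at a center whose cell is within three edges of $H$ of a cell adjacent to the point. The radius is therefore $O(D+\rho)=2^{O(RK)}\rho$, where $K=O(R^7)$. This proves Theorem 4.1. ∎

#### 4.2.5 A Matching Lower Bound

**Theorem 4.2.** *For any fixed $0\le\gamma<\theta$ and $\eta>0$, metric membership $k$-center has no $(n^{1-\eta},\gamma)$-approximation unless P = NP.*

*Proof.* Here $l<u$ and $\theta\ge1$. After reflecting values and bounds by $r\mapsto R-r$ if necessary, we have $3\theta\le\min(l,R-l)$. We use only the values $l\pm2\theta$ and $l\pm3\theta$. In this proof, "weight" means $w^1/\theta$, so points have weight $\pm2$ or $\pm3$.

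We reduce from exact cover by 3-sets [11], with $3q$ elements and $N\ge q$ sets. By treating components separately, we may assume that the incidence graph is connected.

Replace each edge of the incidence graph by a path of $2L+1$ unit edges. Call the vertices of the new graph *sites*, use the shortest-path metric, and let $k$ be the number of sites. The *region* of an element or set consists of the sites within distance $L$ of it. With $\beta=(N+3)(3q+1)+\theta$, place points as follows.

- Each site in an element's region gets $\beta$ points of weight $3$ and $\beta$ of weight $-3$.
- Each site in a set's region gets $\beta$ points of weight $2$ and $\beta$ of weight $-2$.
- Each element's own site gets one more point of weight $3$.
- One element $e_0$ also gets $2q$ more points of weight $-3$.

Every element region has odd weight, every set region has weight $0$, and the total weight is $3q$.

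*An exact cover gives a fair solution of radius $1$.* Open a center at every site. For each element $e$, consider its path to the set covering it. Send $3$ units of weight along this path to the last site in the region of $e$. Leave $1$ unit there, and send the other $2$ on to the set. Each chosen set collects $6$ units and sends them to $e_0$ along a simple path.

An edge inside an element region carries a multiple of $3$. Every other edge carries an even amount and has an end in a set region. So the flow on each edge is realized by one end handing at most $3q+1$ of its own points to the other.

Every cluster now has weight $0$ or $1$ and contains at least $\theta$ points. Hence $w^1(C)\ge0$ and $w^2(C)=(u-l)|C|-w^1(C)\ge0$.

*A $\gamma$-fair solution of radius at most $L$ gives an exact cover.* Weights are integers and $\gamma<\theta$, so every cluster has nonnegative weight. Regions of nonadjacent vertices of the incidence graph are more than $2L$ apart. Thus a cluster meets at most one element region and at most one set region. If it meets one of each, the element belongs to the set.

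The clusters meeting the region of an element $e$ contain that whole region, and otherwise only points of even weight. Their total weight is therefore odd, and hence at least $1$. There are $3q$ elements and the total weight is $3q$. So each $e$ has exactly one such cluster of weight $1$, and all other clusters have weight $0$.

Since $1$ is not a multiple of $3$, the weight-$1$ cluster of $e$ also meets the region of a set $T(e)\ni e$. For any set $T$, the clusters meeting its region have total weight divisible by $3$. This total equals $|\{e:T(e)=T\}|$, which must therefore be $0$ or $3$. So the sets $T(e)$ form an exact cover.

Finally, $n\le L\cdot\mathrm{poly}(N)$. Taking $L$ to be a sufficiently large power of $N$ gives $n^{1-\eta}\le L$. ∎

Taking $(R,l,u)=(6,3,4)$ and dividing by $6$ shows that two color probabilistic $k$-center is inapproximable at every violation below $1/6$.

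### 4.3 An Algorithm for $k$-Center with Arbitrary Values and Bounds

The ratio in Theorem 4.1 depends on the precision of the input. We now remove this dependence, at a violation that is still below $R/2$.

**Theorem 4.3.** *For every $\delta\in(0,1/6]$, $k$-center with arbitrary rational values and bounds in $[0,R]$ has a $\big(2^{O(1/\delta)},\,(1/3+\delta)R\big)$-approximation.*

Scale so that $R=1$, and let $\gamma=1/3+\delta$. Let $\sigma^s_j$ be the sign of $w^s_j$ if $|w^s_j|>1/3$, and $0$ otherwise. Define

$$
\nu_s(A)=\min_{g\in[1/3,\,1]}\ \sum_{j\in A}|w^s_j-g\sigma^s_j| .
$$

This function is efficiently computable, and it is superadditive because it is a minimum of additive functions. When it is small, fairness reduces to counting signs. When it is large, a deficit can be broken into small pieces, as the next lemma shows.

**Lemma 4.6.** *If $-8\le w^s(C)<-\gamma$ and $\nu_s(C)\ge40/\delta$, then $C$ can be efficiently partitioned into at most $8/\delta+1$ sets that are $\gamma$-fair.*

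*Proof.* Call $j$ *large* if $\sigma_j^s\ne0$. Select equally many large positive and large negative points, as many as possible. Let their absolute weights be $a_1\le a_2\le\cdots$ and $b_1\ge b_2\ge\cdots$, respectively. Glue the two points of index $i$ into one *object* of weight $a_i-b_i$. Every other point is an object by itself.

All weights lie in an interval of length $1$, so $a_i+b_i\le1$. Hence $a_i,b_i\in(1/3,2/3)$ and $|a_i-b_i|<1/3$. Because the two orders are opposite, the intervals with endpoints $a_i,b_i$ intersect pairwise. They therefore share a point $g$. If there are no pairs, let $g=1/3$.

With this $g$, a pair contributes $|a_i-b_i|$ to the sum defining $\nu_s(C)$, and any other point contributes at most its absolute weight. So the absolute weights of the objects sum to at least $40/\delta$. The positive objects and the negative objects thus each have total absolute weight at least $20/\delta-4\ge16/\delta+2$.

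We extract a set with weight in $[-\gamma,-\delta)$ as follows. Add negative objects until the weight is below $-\delta$. If it is now below $-\gamma$, the last object was an unpaired large negative point. In that case no large positive point is unpaired, so every positive object has weight at most $1/3$. Add positive objects until the weight is at least $-\gamma$; it is then still below $-\delta$.

Repeat until the remainder has weight in $[-\gamma,0)$. This takes fewer than $8/\delta$ extractions. Each uses absolute weight less than $2$ of either sign, so the objects do not run out. All the parts are $\gamma$-fair by (2). ∎

*Proof of Theorem 4.3.* Apply Lemma 4.1 with $K=\lceil480/\delta\rceil$ to the functions $12\nu_1$, $12\nu_2$ and $A\mapsto12(u-l)|A|$. Call side $s$ *regular* at $X$ if $\nu_s(\partial X)<1/12$. Otherwise, $\nu_s(I(X))\ge40/\delta$.

*The LP.* For each regular side $s$ at $X$, we choose a sign vector $\sigma$ and a number $g>0$ with

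$$
\sum_{j\in\partial X}|w^s_j-g\sigma_j|\le1/6 .
$$

Normally we take $\sigma=\sigma^s$. If both sides are regular and $(u-l)|\partial X|<1/12$, we instead take $\sigma=-\sigma^1$ for side $2$, with the same $g$ as for side $1$. This is valid because $w^2_j=(u-l)-w^1_j$.

Let $b=\lceil(-w^s(I(X))-1/6)/g\rceil$. For every $A\subseteq\partial X$,

$$
w^s(I(X)\cup A)\ge0\ \Longrightarrow\ \sum_{j\in A}\sigma_j\ge b\ \Longrightarrow\ w^s(I(X)\cup A)\ge-1/3. \tag{5}
$$

Find a fractional assignment $x$ with nonnegative loads that satisfies all the *sign constraints* $\sum_{j\in\partial X}\sigma_jx_{Xj}\ge b$. One exists, since $x^*$ qualifies by (5).

Suppose both sides are regular at $X$ and $(u-l)|\partial X|\ge1/12$. Then the two loads of $X$ sum to at least $(u-l)|I(X)|\ge40/\delta\ge16$. We drop the sign constraint of a side whose load is at least $8$. After this, the sign constraints at any one cell involve a single vector $\sigma$, up to negation. If there are none, set $\sigma=0$.

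*Rounding.* There is a vector $\tau\in\{\pm1\}^{\mathcal C}$ such that each of $\sigma^1,\sigma^2$ agrees on its whole support with $\tau$ or with $-\tau$:

- If $u-l\le2/3$, let $\tau_j=1$ exactly when $r_j>(l+u)/2$. Then $\sigma^1$ agrees with $\tau$, and $\sigma^2$ agrees with $-\tau$.
- If $u-l>2/3$, no weight is below $-1/3$, and $\tau\equiv1$ works.

Split each $\partial X$ into four classes, according to $\tau_j$ and to whether $\sigma_j=0$. Sort each class by value. Apply Fact 3.2 to the vector $(\tau_jx_{Xj})$. The first family groups the coordinates by point. The second contains, for each cell, all prefixes of its four classes and the union of its two classes with $\sigma_j\ne0$.

The result is an integral assignment. It satisfies the remaining sign constraints, because their right-hand sides are integers. Within a class, every prefix count changes by less than $1$. The weights in a class are monotone, have range at most $1$, and have absolute value at most $1$. By summation by parts, each class changes a load by at most $2$. So every load changes by at most $8$.

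*Output.* Let $C\supseteq I(X)$ be the set assigned to $X$. On a regular side, $w^s(C)\ge-1/3$, either by (5) or because the fractional load was at least $8$. On any other side, $w^s(C)\ge-8$ and $\nu_s(C)\ge40/\delta$.

So either $C$ is $\gamma$-fair, or Lemma 4.6 splits it into at most $8/\delta+1\le|X|$ parts that are. Give each part its own center in $X$. The radius is at most $D+\rho=2^{O(1/\delta)}\rho$. ∎

### 4.4 A Lower Bound for $k$-Means

Our algorithms merge nearby clusters freely. Under the $k$-means objective this can be very expensive, and the constant $R/2$ of [10] becomes a barrier for all efficient algorithms. In the next theorem, the bound $l$ is part of the input.

**Theorem 4.4.** *Fix $\gamma<R/2$ and $\eta>0$. Unless P = NP, $k$-means has no $(n^{1/3-\eta},\gamma)$-approximation, even when all values lie in $\{0,R/2,R\}$.*

A pebbling move removes two pebbles from a vertex and puts one on a neighbor. Given a graph $G$ with integer supplies $b(v)$, a *pebbling* consists of integers $m_{vv'}\ge0$, one for each ordered pair of adjacent vertices, such that

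$$
b(v)+\sum_{v'}m_{v'v}-2\sum_{v'}m_{vv'}\ge0\qquad\text{for all }v. \tag{6}
$$

The following lemma is a simplified form of Watson's reduction [21, Theorem 10].

**Lemma 4.7.** *Deciding whether a pebbling exists is NP-hard for graphs with $O(N)$ vertices and edges and with $-N\le b(v)\le8$. On the yes-instances of the reduction, some pebbling has all $m_{vv'}\le4$, uses each edge in at most one direction, and satisfies (6) with equality.*

*Proof.* See Appendix A.3. ∎

*Proof of Theorem 4.4.* Scale so that $R=2$ and $\gamma<1$. Let $L\ge\max(N,8)$, and set

$$
Z=\left\lceil\frac{L^2+N+2}{1-\gamma}\right\rceil,\qquad l=\frac1{Z+1},\qquad u=1 .
$$

Replace each edge of $G$ by a path of $4L+1$ unit edges, and let $k$ be the number of resulting sites. A site is *near* if it is within distance $L$ of a vertex of $G$, and *far* otherwise. The *territory* of $v$ consists of the sites within distance $2L$ of $v$. The territories partition the sites.

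Each site receives a *demand* and some points.

- A near site has demand $1$ and one point of value $1$.
- A far site has demand $2$ and one point of value $2$.
- At a vertex $v$ of $G$, we add $b(v)$ points of value $1$ if $b(v)>0$, and raise the demand by $|b(v)|$ otherwise.
- Finally, a site of demand $a$ receives $aZ$ points of value $0$.

*A pebbling gives a fair solution of cost $O(NL)$.* Open a center at every site and leave the zeros in place. Take the pebbling from Lemma 4.7. For each edge with $m=m_{vv'}>0$, shift the nonzero points along its path towards $v'$:

1. The site $v$ gives one point of value $1$ to each of the next $2m$ sites.
2. The points of the $L$ near sites following $v$ advance $2m$ steps, except that the last $2m$ of them go in pairs to the first $m$ far sites.
3. The points of value $2$ advance $m$ steps, so the last $m$ of them land on near sites.
4. The points of the $L$ near sites preceding $v'$ advance $m$ steps, except that the last $m$ of them stop at $v'$.

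Points arriving at a vertex in step 4 may be passed on in step 1. By equality in (6), every site of demand $a$ ends with a total value $V\in[a,2a]$. Its cluster has between $aZ$ and $aZ+V\le V(Z+1)$ points, so it is fair. There are $O(NL)$ nonzero points, and each moves at most $12$ steps.

*A $\gamma$-fair solution of cost less than $L^2$ gives a pebbling.* Every site contains a center, since otherwise its zeros alone cost at least $Z\ge L^2$. So every site contains exactly one center. Fewer than $L^2$ zeros leave any site. Hence the cluster at a site of demand $a\le N+2$ has total value at least

$$
\frac{aZ-L^2}{Z+1}-\gamma=a-\frac{a+L^2}{Z+1}-\gamma>a-1 .
$$

Values are integers, so every demand is met.

Each point moves a distance less than $L$. Thus points of value $1$ stay in their territory, and points of value $2$ stay in the interior of their path. For an edge $e=vv'$, let $L+n_{v,e}$ be the number of its $2L$ points of value $2$ that end in the territory of $v$. Then $n_{v,e}=-n_{v',e}$.

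At each site, credit the points of value $2$ with the smaller of their total value and the site's demand. This credit is at most twice their number. It is also at most their number at a near site, and at most their number plus one at a far site. The territory of $v$ contains $L$ far sites of $e$. So the points of value $2$ from $e$ earn a total credit there of at most

$$
2L+\min(n_{v,e},\,2n_{v,e}).
$$

The credits and the points of value $1$ together cover all demands in the territory. Subtracting the total demand leaves

$$
b(v)+\sum_{e\ni v}\min(n_{v,e},\,2n_{v,e})\ge0 .
$$

Therefore $m_{v'v}=\max(n_{v,e},0)$ is a pebbling.

The gap between the two cases is $\Omega(L/N)$, and $n=O(NL^3)$. Taking $L$ to be a sufficiently large power of $N$ makes the gap exceed $n^{1/3-\eta}$. ∎

## 5 Conclusions & Future Research

We determined the exact violation threshold of metric membership $k$-center for every fixed integer choice of range and bounds. We also showed that the $R/2$ rounding barrier of [10] can be crossed for $k$-center on all inputs, and cannot be crossed for $k$-means unless P = NP.

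Three questions remain. For $k$-center with unbounded precision and an absolute constant ratio, our results place the threshold between $R/6$ and $R/3$ but do not determine it. For $k$-means, we do not know whether violation $(1/2+\delta)R$ admits a constant ratio. Finally, our approximation ratios are very large, and it would be useful to achieve violation $\theta$ with ratio $\mathrm{poly}(R)$.

## 6 Broader Impact

These are worst-case results about which guarantees can be promised. We have not run experiments, and the constants make the algorithms unsuitable for deployment as they stand. In the probabilistic setting, fairness holds only in expectation under the supplied probabilities. It does not control the realized composition of a cluster [9] or correct bias in the estimates.

## A Omitted Proofs

### A.1 Proof of Lemma 4.2

Let $c\in V$ be nonzero, and let $c'\in V$ have the opposite sign. Then $-c=(|c'|-1)c+|c|c'$. So the sums of members of $V$ form a group, which consists of all multiples of $\gcd(V)$.

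Take a shortest sum equal to the target $v$. Order its terms by taking a positive term whenever the partial sum is below $v$, and a negative term whenever it is above $v$. All partial sums then lie within distance $R$ of the interval between $0$ and $v$. By minimality they are distinct, so there are at most $|v|+2R\le4R$ terms. Breadth-first search over this range finds such a sum. ∎

### A.2 Proof of Theorem 4.1 when $l=u$

Take $K=\Delta(R+R!)$. Here $w^2=-w^1$, so all loads of $x^*$ are zero. Find a fractional assignment $x$ with zero loads, and round it to $y$ by Lemma 4.3. By (3), the flow $f=f^1$ satisfies $|f_e|\le R$ and $f(X)=-W_1(X,y)$ for all $X$.

Write $t_e$ for the label of $e$. Applying (3) to $y$ and $x^*$ shows that some integers $z_e$ give a flow $f^*_e=w^1(t_e)z_e$ with the same net inflows as $f$. Such integers, possibly large ones, can be found in polynomial time by solving a system of linear Diophantine equations [16, Chapter 5].

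Now $(f-f^*)/R!$ is a circulation. Round it to an integral circulation $c$ by Fact 3.1, and put $f'=f^*+R!\,c$. This flow has the same net inflows as $f$, and $|f'_e|\le R+R!$. Moreover, $f'_e$ is an integer multiple of $w^1(t_e)$. This includes the case $w^1(t_e)=0$, where $f_e=f^*_e=c_e=0$.

We realize $f'$ by moving at most $R+R!$ interior points of value $t_e$ across each edge $e$. By the choice of $K$, both ends have enough such points. Every cell then has load zero and forms a fair cluster of radius $O(D+\rho)$. ∎

### A.3 Proof of Lemma 4.7

We reduce from exact cover by 4-sets, which is NP-complete (see [21]). Suppose there are $4q$ elements and $N\ge q$ sets. The graph has the following vertices and edges.

- Each element is a vertex with supply $-1$.
- Each set $T$ is a vertex with supply $8$, adjacent to its four elements.
- A collector $c$ has supply $-(N-q)$.
- Each $T$ is joined to $c$ by a path $T,T',T'',c$, where $T'$ and $T''$ have supply $0$.

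Given an exact cover, each chosen set makes one move to each of its elements. Every other set has $m_{TT'}=4$, $m_{T'T''}=2$ and $m_{T''c}=1$. This pebbling has the stated properties.

Conversely, take any pebbling. Add up the inequalities (6), with multiplier $1$ at the sets, $2$ at the elements, and $2,4,8$ at $T',T'',c$, respectively. The supplies contribute $8N-8q-8(N-q)=0$. Moves directed away from the sets have coefficient zero, and all other moves have negative coefficients. So all moves are directed away from the sets, and (6) holds with equality everywhere.

Each set therefore makes exactly four moves, and $m_{TT'}=4m_{T''c}$. Hence $N-q$ sets spend all their moves on the collector. The remaining $q$ sets reach all $4q$ elements, so they form an exact cover. ∎
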